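\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{AssR}{Assumption ${\rm R}_n$}
\newtheorem*{AssI}{Assumption ${\rm I}$}
\newtheorem*{AssS}{Assumption ${\rm S}_n$}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ac}{\mathcal{A}}
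\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step (#1):}}

\title{\bf Sharp Higher-Order Expansions for Wasserstein, Adapted Wasserstein and Martingale Distributionally Robust Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst value of a smooth functional over a $p$-Wasserstein or adapted $p$-Wasserstein ball of small radius. Sauldubois \cite{S} expanded this value to order $n<p$ for atomless models, under a concavity condition and for a gradient bounded away from zero. We remove these four restrictions, in any dimension, for any number of periods, and with or without a martingale constraint. For bounded data, the expansion of order $n$ holds under an integral condition on the small values of the projected gradient. If the projected gradient is below $u$ with probability $O(u^\alpha)$ and the model has finite moments, the expansion holds at every order $n<1+\alpha+p/(p-1)$. For $p=2$ it holds at all orders, even when the gradient vanishes with positive probability. We give the other values of $p$ with this property and a larger threshold for linear static criteria, and we prove that all the thresholds are optimal. We also compute the third-order coefficient. In the martingale case no regularity of the hedging strategies is needed.
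\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 49Q22, 90C31, 60G42, 91G70.

\section{Introduction}

Let $g$ be a real criterion defined on probability measures, and let $\mu$ be a reference model. Distributionally robust optimisation (DRO) measures the exposure of $g(\mu)$ to model error by the supremum $G(r)$ of $g$ over the models within distance $r$ of $\mu$. As $G$ can seldom be computed, one expands it at $r=0$. We ask how far this expansion goes when $g$ is smooth and the distance is of Wasserstein type.

For divergence balls, higher-order expansions are due to Lam \cite{Lam} and He \& Lam \cite{HL}. For Wasserstein balls, the first-order term was found by Gao, Chen \& Kleywegt \cite{GCK} and Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW}, and a penalised version by Nendel \& Sgarabottolo \cite{NS}. Bartl \& Wiesel \cite{BW} treated the adapted Wasserstein distance. Martingale constraints were added by Jiang \& Ob\l\'oj \cite{JO} and Sauldubois \& Touzi \cite{ST}, and Gaussian constraints by Acciaio et al.\ \cite{ABGHP}, all at first order. Beyond first order, upper bounds appear in \cite{BDOW} and in Kuhn, Shafiee \& Wiesemann \cite[Theorem 8.6]{KSW}. Lin et al.\ \cite{LBGN} compute two correction terms for Wasserstein projections with quadratic cost, and Fiechtner \& Blanchet \cite{FB} expand a robust regret to second order.

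The closest work is that of Sauldubois \cite{S}, which to our knowledge contains the only expansion of general order. Its Proposition 3.3 assumes that $\mu$ is atomless, that $g$ satisfies a strong concavity condition, and that the gradient $\partial_x\delta_mg$ is bounded away from zero. Its proof uses $p>n$, which excludes the quadratic distance already at second order. The martingale expansion \cite[Proposition 3.7]{S} is conditional on the existence of an approximate saddle point with smooth hedging strategies.

Theorem \ref{thm:main} below needs none of these hypotheses. Apart from integrability, what limits the expansion is the probability that the projected gradient $a$ is small. Let $q=p/(p-1)$, let $a$ be not identically zero, and suppose that $\PP(|a_t|\le u)=O(u^\alpha)$ at each date $t$; the choice $\alpha=0$ is always allowed. Then $G$ has an expansion of every order $n<\theta^*$, where $\theta^*$ is as follows.
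\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Problem & $\theta^*=\infty$ when & otherwise $\theta^*=$\\ \hline
Wasserstein, linear $g$ & $p\le2$ & $(2+\alpha)/(2-q)$\\
Wasserstein or adapted Wasserstein & $q$ is an even integer & $1+q+\alpha$\\
Adapted Wasserstein, martingale models & $p=2$ & $1+q+\alpha$
\end{tabular}
\end{center}
Every finite entry is optimal (Proposition \ref{prop:sharp}). For bounded data we give an integral criterion, which is also necessary on a family of examples when $q$ is not an integer. Proposition \ref{prop:coef} gives the first three coefficients. In one respect we ask more than \cite{S}: beyond second order, criteria with unbounded derivatives require more than $p$ moments of $\mu$. Example \ref{ex:moments} shows that some such condition is necessary.

The method also differs. When $a$ has zeros, the formal series of the optimiser used in \cite{S} need not have integrable terms. We instead regularise the dual cost at the scale of the radius, approximate the value by one polynomial at each scale, and compare consecutive scales in the manner of Campanato \cite{Cam}. The martingale constraint is handled by a bound on weighted projections that is uniform in the weight. The role of even integers reflects the classical smoothness properties of $\LL^q$ norms \cite{BF}.

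Section \ref{sec:not} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:ex} describes the examples that show their optimality. The proofs are in Section \ref{sec:proofs}.

\section{Notations and definitions}\label{sec:not}

Fix $p\in(1,\infty)$, its conjugate exponent $q$, and $E:=(\R^d)^N$. We write $|\cdot|$ for Euclidean norms and $w_p(y):=|y|^{p-2}y$ for $y\in\R^d$, so that $w_q=w_p^{-1}$. On $E$, these maps act date by date. On the set $\Pc_p(E)$ of laws with a finite $p$-th moment, let
$$
\W_p(\mu,\nu)^p:=\inf_\pi\E^\pi\Big[\sum_{t=1}^N|X_t-Y_t|^p\Big],
$$
where $\pi$ runs over the couplings of $X\sim\mu$ and $Y\sim\nu$. A coupling is \emph{causal} if, for each $t$, $Y_{\le t}$ and $X$ are conditionally independent given $X_{\le t}$. It is \emph{bi-causal} if this also holds with $X$ and $Y$ exchanged. Restricting the infimum to bi-causal couplings defines $\W_p^\ad$. We study
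$$
G(r):=\sup\big\{g(\nu):\ \W^\ad_p(\mu,\nu)\le r\big\}.
$$
For $N=1$ this is the classical Wasserstein problem on $\R^d$. In the \emph{martingale case}, $N\geq 2$, $\mu$ is a martingale law, and the supremum defining $G$ is restricted to martingale laws.

\paragraph{Perturbations.} We work on $\Omega:=E\times[0,1]^N$ with $\PP:=\mu\otimes{\rm Leb}$, coordinates $(X,U)$ and filtration $\mathcal F_t:=\sigma(X_{\le t},U_{\le t})$. We write $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. For $E$-valued random variables, set
$$
\|Y\|_m^m:=\sum_t\E|Y_t|^m,\qquad \langle Y,Y'\rangle:=\sum_t\E[Y_t\cdot Y'_t],\qquad Y^\ad:=(\E_tY_t)_{t\le N},
$$
and let $\LL^m$, $1\le m\le\infty$, be the corresponding spaces. Without the martingale constraint, let $V$ be the space of adapted processes in $\LL^p$ and let $\Hc:=\{0\}$. In the martingale case, let
$$
V:=\{T\in\LL^p:\ T\text{ is a martingale}\},\qquad \Hc:=\Big\{\zeta\in\LL^q\text{ adapted}:\ \sum_t\zeta_t=0\Big\}.
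$$
In both cases, $\zeta\in\LL^q$ annihilates $V$ if and only if $\zeta^\ad\in\Hc$, and an adapted $T\in\LL^p$ annihilates $\Hc$ if and only if $T\in V$. For $Y\in\LL^q$, let $\Lambda Y$ be the element of least $\LL^q$ norm in $Y^\ad+\Hc$. It is characterised by
\begin{equation}\label{eq:Lambda}
\Lambda Y\in Y^\ad+\Hc\qquad\text{and}\qquad w_q(\Lambda Y)\in V.
\end{equation}
In particular, $\|\Lambda Y\|_q$ is the norm of the linear form $\langle Y,\cdot\rangle$ on $V$.

\paragraph{Derivatives.} Continuity in the measure always refers to $\W_p$. The linear functional derivatives $\delta_m^\ell g(\nu,x^1,\dots,x^\ell)$ are continuous functions, with growth of order at most $p$ in each $x^j$ locally uniformly in $\nu$, such that $\delta^0_mg=g$ and
$$
\delta_m^{\ell-1}g(\nu',\cdot)-\delta_m^{\ell-1}g(\nu,\cdot)=\int_0^1\!\!\int_E\delta_m^\ell g\big(\nu+\tau(\nu'-\nu),\cdot,y\big)(\nu'-\nu)({\rm d}y)\,{\rm d}\tau .
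$$
For $i\in(\N^*)^\ell$ we write $|i|:=i_1+\dots+i_\ell$, and $\partial^i$ is the derivative of order $i_j$ in each $x^j$. The \emph{projected gradient} is
$$
a:=\Lambda\xi,\qquad\text{where }\xi:=\partial_x\delta_mg(\mu,X).
$$
It depends on $X$ only, since conditioning on $X$ preserves $\xi^\ad+\Hc$ and does not increase the norm. Without the martingale constraint, $a_t=\E_t[\partial_{x_t}\delta_mg(\mu,X)]$.

As in \cite{S}, the Taylor polynomial of order $n$ of $g$ along a perturbation $Z$ is
\begin{equation}\label{eq:Phi}
\Phi(Z):=\sum_{\ell=1}^n\ \sum_{i\in(\N^*)^\ell,\,|i|\le n}\frac{\E\big[\partial^i\delta^\ell_mg(\mu,X^1,\dots,X^\ell)[(Z^1)^{\otimes i_1},\dots,(Z^\ell)^{\otimes i_\ell}]\big]}{\ell!\,i_1!\cdots i_\ell!},
\end{equation}
where the $(X^j,Z^j)$ are independent copies of $(X,Z)$. We call the tensors $\partial^i\delta_m^\ell g(\mu,\cdot)$ the \emph{kernels} of $\Phi$, and denote by $\Phi_k$ its homogeneous part of degree $k$. Gradients $\nabla$ refer to the pairing $\langle\cdot,\cdot\rangle$.

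\section{Main results}\label{sec:main}

\subsection{Expansion of order $n$}

\begin{AssR}
There are $r_0,C>0$ and $\beta\ge0$ such that, on $\{\nu:\W_p(\mu,\nu)\le r_0\}$, the derivatives $\delta^\ell_mg$, $\ell\le n$, exist and are $C^n$ in the space variables. For $i\in(\N^*)^\ell$ with $|i|\le n$, the map $\partial^i\delta_m^\ell g$ is jointly continuous, and
$$
|\partial^i\delta_m^\ell g(\nu,x^1,\dots,x^\ell)|\le C\prod_{j=1}^\ell(1+|x^j|)^\beta,\qquad |\partial_x\delta_mg(\nu,x)|\le C(1+|x|)^{p-1}.
$$
\end{AssR}

We speak of the \emph{bounded case} when $\beta=0$ or $\mu$ has bounded support.

\begin{AssI}
Either we are in the bounded case, or $\mu$ has moments of all orders.
\end{AssI}

The influence of the zeros of $a$ is measured by the exponent
$$
\chi:=\begin{cases}(2-q)^+&\text{if $N=1$ and $g(\nu)=\int f\,{\rm d}\nu$ is linear,}\\
0&\text{if $p=2$, or if $q\in2\N$ and there is no martingale constraint,}\\
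1&\text{in all other cases.}\end{cases}
$$

\begin{AssS}
For every $t\le N$, $\displaystyle\int_0^1\PP(|a_t|\le u)\,u^{q-(n-1)\chi-1}\,{\rm d}u<\infty$.
\end{AssS}

This condition is automatic if $(n-1)\chi<q$. If $(n-1)\chi>q$, it means that $\E|a_t|^{q-(n-1)\chi}<\infty$.

\begin{Theorem}\label{thm:main}
Let $p>1$, $n,d,N\ge1$ and $\mu\in\Pc_p(E)$. Let Assumptions ${\rm R}_n$ and ${\rm I}$ hold, and let $\|a\|_q>0$. The following holds with or without the martingale constraint.
\begin{enumerate}
\item In the bounded case, under Assumption ${\rm S}_n$, there are real numbers $c_k$ such that
\begin{equation}\label{eq:exp}
G(r)=g(\mu)+\sum_{k=1}^nc_kr^k+o(r^n).
\end{equation}
\item Let $\alpha\ge0$ be such that
\begin{equation}\label{eq:small}
\PP(|a_t|\le u)\le Cu^\alpha\quad\text{for all $u>0$ and $t\le N$,}
\end{equation}
and set $\theta^*:=1+(q+\alpha)/\chi\in(2,\infty]$. Then there are real numbers $c_k$ such that, for every $\theta\in(1,\theta^*)$,
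$$
G(r)=g(\mu)+\sum_{1\le k\le n,\ k<\theta}c_kr^k+o(r^n)+O(r^\theta).
$$
In particular, \eqref{eq:exp} holds whenever $n<\theta^*$. In the bounded case one may take $\theta=\theta^*$ if this number is finite and not an integer.
\end{enumerate}
\end{Theorem}

\begin{Proposition}\label{prop:sharp}
\begin{enumerate}
\item Let $\alpha>0$, and consider any of the following settings:
\begin{itemize}
\item $N=d=1$, $q\notin2\N$, and $g$ quadratic;
\item $N=2$, $d=1$, $q\notin2\N$, $g$ linear, and no martingale constraint;
\item $N=2$, $d=1$, $p\ne2$, in the martingale case;
\item $N=1$, $d=2$, $p>2$, and $g$ linear.
\end{itemize}
There are $\mu$ and $g$ satisfying $\|a\|_q>0$, \eqref{eq:small}, and ${\rm R}_n$ for all $n$ with $\beta=0$, such that $G(r)$ is not a polynomial plus $o(r^{\theta^*})$.
\item Let $q\notin\N$. In Examples \ref{ex:W}--\ref{ex:M} below, with any admissible law of $A\ge0$, the expansion \eqref{eq:exp} holds if and only if ${\rm S}_n$ holds.
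\end{enumerate}
\end{Proposition}

Letting $\alpha\downarrow0$ shows that $\theta^*$ cannot be increased for $\alpha=0$ either.

\begin{Remark}
If $|a_t|\ge\kappa>0$ for all $t$, then every $\alpha$ is admissible and \eqref{eq:exp} holds for all $p$ and $n$. This is the situation of \cite{S}, without concavity, atomlessness or $p>n$. The lower bound is needed date by date, as Example \ref{ex:ad} has $|a|\ge1$. For a given $\theta$, the proof of (ii) uses only finitely many moments of $\mu$; we have not optimised their number.
\end{Remark}

\subsection{Explicit coefficients up to order three}

Let $T^*:=w_q(a)/\|a\|_q^{q-1}$ be the first-order optimal direction.

\begin{Proposition}\label{prop:coef}
Let $\|a\|_q>0$.
\begin{enumerate}
\item Assume ${\rm R}_2$ and ${\rm I}$. Then \eqref{eq:exp} holds for $n=2$, with
$$
c_1=\|a\|_q,\qquad c_2=\Phi_2(T^*).
$$
Assumption ${\rm I}$ can be dropped if $p\ge2$ and $|\partial^i\delta^\ell_mg|\le C\prod_j(1+|x^j|)^{p-i_j}$ for $|i|=2$.
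\item Assume ${\rm R}_3$ in the bounded case. If $p>2$, assume also that $\E|a_t|^{q-2}<\infty$ for all $t$. Then \eqref{eq:exp} holds for $n=3$ and, with $b:=(\nabla\Phi_2(T^*))^\ad$,
$$
c_3=\Phi_3(T^*)+\frac1{2c_1^{q-1}}\inf_{\zeta\in\Hc\cap\LL^\infty}\big\langle b+\zeta,Dw_q(a)(b+\zeta)\big\rangle-2(q-1)\frac{c_2^2}{c_1}.
$$
\end{enumerate}
\end{Proposition}

The formula for $c_1$ is known \cite{BDOW,BW,JO,ST}. The formula for $c_2$ is that of \cite[Propositions 3.4 and 3.8]{S}, and only its range of validity is new. Without the martingale constraint, $\zeta=0$ in the formula for $c_3$.

\subsection{Martingale case}

For $N=2$ we have $a=(\E_1\xi_1-h(X_1),\,\xi_2+h(X_1))$, where $h$ is the first-order optimal hedge of \cite[Proposition 3.3]{ST}. Theorem \ref{thm:main} involves $h$ only through the laws of $|a_1|$ and $|a_2|$, so $h$ may be merely measurable. For any number of periods we obtain the following.

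\begin{Corollary}
In the martingale case, assume ${\rm R}_n$, ${\rm I}$ and $\|a\|_q>0$. Then \eqref{eq:exp} holds in each of these situations: $p=2$; $n<1+q$; $n=3$ and \eqref{eq:small} holds with $\alpha=1$; each $|a_t|$ is bounded away from zero.
\end{Corollary}

\section{Illustration}\label{sec:ex}

Let $A$ take the values $A_j\in[-1,1]$ with probabilities $\pi_j$, $j\ge1$, where $\sum_jj^p\pi_j<\infty$. Choose smooth functions $f_0,f_1,f_2$ on $\R$, bounded together with all their derivatives, such that
$$
(f_0,f_1,f_2)(z)=(z,0,0),\qquad(f_0,f_1,f_2)(3j+z)=(0,A_jz,z)\qquad\text{for }|z|\le1,\ j\ge1.
$$
Set $g_*(\nu):=\nu(f_0)+\nu(f_1)+2\nu(f_0)\nu(f_2)$. In the first four examples, moving the mass where the gradient is large shifts the gradient by an amount of order $r$ where it is small. This produces terms such as $r\,\E|A+r|^q$.

\begin{Example}\label{ex:W}
Let $N=d=1$, $\mu=\frac12\delta_0+\frac12\sum_j\pi_j\delta_{3j}$ and $g=g_*$. Then $a=1$ at $0$, and $a=A_j$ at $3j$.
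\end{Example}

\begin{Example}\label{ex:ad}
Let $N=2$, $d=1$, $\mu=\delta_0\otimes\sum_j\pi_j\delta_{3j}$, and let $g$ be the expectation of $f_0(x_1)+f_1(x_2)+f_0(x_1)f_2(x_2)$. Then $a=(1,A)$.
\end{Example}

\begin{Example}\label{ex:M}
In the martingale case, let $X_1=X_2$ have the law of Example \ref{ex:W}, and apply $g_*$ to the first marginal. Both $a_1$ and $a_2$ equal half the gradient of Example \ref{ex:W}. By Jensen's inequality and Lemma \ref{lem:red}, $G(r)$ is the value of Example \ref{ex:W} at radius $2^{-1/p}r$.
\end{Example}

\begin{Example}\label{ex:Meven}
In the martingale case with $q\in\{4,6,\dots\}$ and $A>0$, let $X=(0,0)$ with probability $1/2$, and $X=(9j,9j\pm3)$ with probability $\pi_j/4$ each. Apply $g_*$ to the second marginal, where $f_1$ now has slope $2A_j$ near $9j+3$ and slope $0$ near $9j-3$. On $\{X_1=9j\}$, both $|a_1|$ and $|a_2|$ are comparable to $A_j$.
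\end{Example}

\begin{Example}\label{ex:lin}
Let $N=1$, $d=2$, $p>2$, $A>0$ and $\mu=\sum_j\pi_j\delta_{(3j,0)}$. Let $g(\nu)=\nu(f)$, where $f$ is smooth with bounded derivatives and $f((3j,0)+z)=A_jz_1+z_2^2/2$ for $|z|\le1$. Then $|a|=A$.
\end{Example}

The last example explains Assumption ${\rm I}$.

\begin{Example}\label{ex:moments}
Let $N=d=1$ and $p>4$. Let $\mu\in\Pc_p(\R)$ be carried by $\{4^j:j\ge1\}$, with $\E X^{2p-4}=\infty$. Let $\varphi$ be smooth, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. Take $g(\nu)=\nu(f)$ with
$$
f(x):=x-\frac12\sum_j4^{j(p-2)}(x-4^j)^2\varphi(4^{-j}x-1).
$$
Then $|f^{(k)}(x)|\le C(1+|x|)^{p-k}$ for $k\le4$. On the support of $\mu$ we have $f'=1$ and $f''(x)=-x^{p-2}\le-1$. Proposition \ref{prop:coef}(i) gives $c_1=1$ and $c_2=\frac12\E f''(X)$. For $Y$ bounded and centred, the perturbation $r(1+rY)/\|1+rY\|_p$ yields
$$
\liminf_{r\to0}\frac{G(r)-g(\mu)-c_1r-c_2r^2}{r^3}\ge\E[f''(X)Y]-\frac{p-1}2\E[Y^2].
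$$
The right-hand side is unbounded in $Y$, because $f''(X)\notin\LL^2$. Hence there is no expansion of order three.
\end{Example}

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line. Set $m_0:=\beta+n+p$. In the bounded case let $M:=\infty$. Otherwise $M>m_0$ is a finite exponent, chosen in Section \ref{sec:end}. Define
$$
F(Z):=g({\rm Law}(X+Z))-g(\mu),\qquad H(s):=\sup_{Z\in V,\ \|Z\|_p\le r_0}\Big\{F(Z)-\frac{\|Z\|_p^p}{ps^{p-1}}\Big\}.
$$
We expand the penalised value $H$ first and return to $G$ afterwards.

\subsection{Reduction to a polynomial problem}

By the definition of $\delta_mg$ and the growth of $\partial_x\delta_mg$, the map $F$ is Lipschitz on $\{\|Z\|_p\le r_0\}$. In the interior of this ball it has the G\^ateaux gradient $\nabla F(Z)=\partial_x\delta_mg({\rm Law}(X+Z),X+Z)$.

The first lemma adapts \cite[Lemma 3.1]{BW} and \cite[Propositions 2.2 and 2.4]{JO}.

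\begin{Lemma}\label{lem:red}
For $0<r<r_0$, $G(r)=g(\mu)+\sup\{F(Z):Z\in V,\ \|Z\|_p\le r\}$.
\end{Lemma}

\begin{proof}
Under a bi-causal coupling, the law of $Y_t$ given $(X,Y_{<t})$ depends only on $(X_{\le t},Y_{<t})$. The coupling can therefore be realised on $\Omega$, with $Y_t$ a function of $(X_{\le t},Y_{<t},U_t)$. If $\nu$ is a martingale law, causality in the other direction gives
$$
\E_tY_{t+1}=\E[Y_{t+1}|X_{\le t},Y_{\le t}]=\E[Y_{t+1}|Y_{\le t}]=Y_t.
$$
Thus $Y-X\in V$. As $F$ is Lipschitz, the inequality $\le$ follows.

Conversely, let $Z\in V$ with $\|Z\|_p<r$, and $Y:=X+Z$. Fix $\varepsilon>0$ and a Borel injection $\iota:\R^d\to[0,1)$. Set $Y_0=Y'_0=0$. Obtain $Y'_t$ from $Y'_{t-1}+Y_t-Y_{t-1}$ by moving its first coordinate to one of the two neighbouring points of $\varepsilon(\mathbb Z+\iota(X_t))$, using fresh randomness and preserving the mean. Then $|Y'_t-Y_t|\le N\varepsilon$, and $Y'$ is a martingale if $Y$ is. The coupling $(X,Y')$ is causal by construction. It is bi-causal because $X_t$ is a function of $Y'_t$. Let $\varepsilon\to0$ and use the continuity of $g$.
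\end{proof}

The next lemma is the Taylor expansion of \cite[Section 5.1]{S}, restricted to sets with extra integrability.

\begin{Lemma}\label{lem:taylor}
$F(sT)=\Phi(sT)+o(s^n)$, uniformly for $T$ in bounded subsets of $\LL^M$.
\end{Lemma}

\begin{proof}
Let $Z=sT$, $\nu={\rm Law}(X+Z)$ and $\mu_\tau=\mu+\tau(\nu-\mu)$. Taylor's formula in $\tau$ (see \cite{CST}) gives
$$
F(Z)=\sum_{\ell=1}^{n-1}\frac1{\ell!}\int\delta_m^\ell g(\mu,\cdot)\,{\rm d}(\nu-\mu)^{\otimes\ell}+\int_0^1\frac{(1-\tau)^{n-1}}{(n-1)!}\int\delta^n_mg(\mu_\tau,\cdot)\,{\rm d}(\nu-\mu)^{\otimes n}\,{\rm d}\tau.
$$
For each integrand $\varphi$ here, the fundamental theorem of calculus in each variable gives
$$
\int\varphi\,{\rm d}(\nu-\mu)^{\otimes\ell}=\int_{[0,1]^\ell}\E\big[\partial^{(1,\dots,1)}\varphi\big((X^j+\lambda_jZ^j)_j\big)[Z^1,\dots,Z^\ell]\big]\,{\rm d}\lambda .
$$
Expand $\partial^{(1,\dots,1)}\varphi$ to order $n-\ell$. Then $s^{-n}(F-\Phi)(sT)$ is a finite linear combination of averages, over $\tau,\lambda_j\in[0,1]$, of terms
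\begin{equation}\label{eq:rem}
\E\Big[\Big(\partial^i\delta_m^\ell g\big(\mu_\tau,(X^j+\lambda_jsT^j)_j\big)-\partial^i\delta_m^\ell g\big(\mu,(X^j)_j\big)\Big)\big[(T^1)^{\otimes i_1},\dots,(T^\ell)^{\otimes i_\ell}\big]\Big]
\end{equation}
with $|i|=n$. Along any sequence of $(s,T,\tau,\lambda)$ with $s\to0$, the integrand tends to $0$ in probability. It is bounded in the bounded case. Otherwise it is uniformly integrable, since $M>\beta+n$.
\end{proof}

Let $\Mc:=\sum_t\E_t$. On non-negative variables, ${\rm Id}\le\Mc$ and $\E_t\Mc\le N\Mc$.

\begin{Lemma}\label{lem:Lambda}
$|\Lambda Y|^q\le C\Mc|Y|^q$. Hence $\|\Lambda Y\|_m\le C\|Y\|_m$ for $q\le m\le\infty$.
\end{Lemma}

\begin{proof}
Without the martingale constraint this is Jensen's inequality. In the martingale case, $\eta:=\Lambda Y$ has least norm among the adapted processes with sum $\Xi:=\sum_t\E_tY_t$. On an event of $\mathcal F_t$, replace $(\eta_t,\dots,\eta_N)$ by $(0,\dots,0,\Xi-\sum_{u<t}\eta_u)$. Minimality gives $|\eta_t|^q\le\E_t|\Xi-\sum_{u<t}\eta_u|^q$. Conclude by induction on $t$.
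\end{proof}

Let $\mathsf QY:=Y^\ad$ without the martingale constraint, and $\mathsf QY:=(\E_tY_N)_{t}$ with it. This is a linear projection onto $V$. It is bounded on every $\LL^m$, with norm one on $\LL^\infty$.

The following a priori bound is what removes the condition $p>n$.

\begin{Lemma}\label{lem:loc}
Let $\Kc:=\{T\in V:\|T\|_M\le R\}$. For $R$ large enough and all small $s$,
$$
H(s)=\sup_{T\in\Kc}\Big\{F(sT)-\frac sp\|T\|_p^p\Big\}.
$$
\end{Lemma}

\begin{proof}
Let $J(T):=F(sT)/s-\|T\|_p^p/p$ on $\{T\in V:\|T\|_p\le r_0/s\}$. Since $J(0)=0$ and $J(T)\le C\|T\|_p-\|T\|_p^p/p$, near-maximisers are bounded in $\LL^p$, and are interior points for small $s$. For $\delta\in(0,1)$, Ekeland's principle \cite{Eke} gives a $\delta$-maximiser $T$ at which the derivative of $J$ on $V$ has norm at most $\delta$. By the Hahn--Banach theorem and \eqref{eq:Lambda},
$$
w_p(T)=\Lambda(\nabla F(sT)+e)\qquad\text{for some $e$ with }\|e\|_q\le\delta.
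$$
Let $W:=1$ if $\beta=0$, and $W:=1+|X|$ otherwise. Lemma \ref{lem:Lambda} gives $|T|^p\le C\Mc(W^p+s^p|T|^p+|e|^q)$. Apply $\Mc$, use $\Mc^2\le N^2\Mc$, and absorb the middle term for small $s$. We get
$$
|T|^p\le C_1\Mc W^p+C_1\Mc|e|^q .
$$
Set $\hat T:=\mathsf Q(T\mathbf 1_{\{|T|^p\le2C_1\Mc W^p\}})$. Then $\|\hat T\|_M\le C$. Outside the event in the indicator, $|T|^p\le2C_1\Mc|e|^q$, so $\|T-\hat T\|_p^p\le C\delta^q$. As $J$ is Lipschitz on bounded sets, we conclude by letting $\delta\to0$.
\end{proof}

We enlarge $R$ so that $w_q(a)\in\Kc$, which Lemma \ref{lem:Lambda} allows. Lemmas \ref{lem:taylor} and \ref{lem:loc} give
\begin{equation}\label{eq:Hn}
H(s)=s\sup_{\Kc}J_s+o(s^n),\qquad\text{where}\quad J_s(T):=\sum_{k=1}^ns^{k-1}\Phi_k(T)-\frac1p\|T\|^p_p.
\end{equation}
In particular, $H(s)/s\to\|a\|_q^q/q$.

\subsection{Weighted projections}

For a positive process $\gamma$, let $\LL^m(\gamma)$ have the norm $(\sum_t\E[\gamma_t|Y_t|^m])^{1/m}$, and let $\LL^\infty(\gamma):=\LL^\infty$. The recursion below is a matrix form of the series and parallel laws for electrical networks on a tree \cite[Chapter 2]{LP}. For weight-independent bounds on projections in finite dimension, see Stewart \cite{Ste}.

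\begin{Lemma}\label{lem:proj}
Let $\gamma$ be an adapted scalar process, bounded and bounded away from zero. Let $\Gamma$ be an adapted process of symmetric matrices with $\kappa^{-1}\gamma_t\le\Gamma_t\le\kappa\gamma_t$. For each adapted $Y\in\LL^\infty$ there is a unique bounded $\eta=:\Pi Y$ such that $\eta\in Y+\Hc$ and $\Gamma\eta\in V$. The operator $\Pi$ depends smoothly on $\Gamma$ in the uniform norm, and
$$
\|\Pi Y\|_{\LL^m(\gamma)}\le C(\kappa,N,d)\,\|Y\|_{\LL^m(\gamma)},\qquad1\le m\le\infty .
$$
\end{Lemma}

\begin{proof}
Without the martingale constraint, $\Pi$ is the identity. Consider the martingale case. The difference $\eta$ of two solutions satisfies $\langle\Gamma\eta,\eta\rangle=0$, which proves uniqueness. Set $B_N:=\Gamma_N$, $z_N:=\sum_tY_t$ and, for $t<N$,
$$
D_t:=\E_tB_{t+1},\qquad z_t:=D_t^{-1}\E_t[B_{t+1}z_{t+1}],\qquad B_t:=(\Gamma_t^{-1}+D_t^{-1})^{-1}.
$$
Then set $u_0:=0$, $\eta_t:=\Gamma_t^{-1}B_t(z_t-u_{t-1})$ and $u_t:=u_{t-1}+\eta_t$. We have $u_N=z_N$, so $\eta\in Y+\Hc$. Moreover,
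$$
\E_t[\Gamma_{t+1}\eta_{t+1}]=D_t(z_t-u_t)=D_t(B_t^{-1}-\Gamma_t^{-1})\Gamma_t\eta_t=\Gamma_t\eta_t .
$$
This proves existence and smooth dependence.

The positive matrices with $\lambda_{\max}\le\kappa^2\lambda_{\min}$ form a convex cone that is stable under inversion, so it contains all $B_t$ and $D_t$. Since $\lambda_{\min}(D_t)\ge\E_t\lambda_{\min}(B_{t+1})$, we get $|z_t|\le\kappa^2\|z_{t+1}\|_\infty$. Since $B_t\le\Gamma_t$, the operator norm of $\Gamma_t^{-1}B_t$ is at most $\kappa^2$. This gives the bound for $m=\infty$. The form $\langle\Gamma\Pi Y,Y'\rangle=\langle\Gamma\Pi Y,\Pi Y'\rangle$ is symmetric, so the case $m=1$ follows by duality. The Riesz--Thorin theorem gives the other cases.
\end{proof}

\subsection{Polynomial approximation at one scale}

Fix an integer $K\ge\max(n,3)$, with $K\chi>q$ if $\chi>0$. Set
$$
e(r):=r^K\sum_t\E\big[(|a_t|\vee r^{1/\chi})^{q-K\chi}\big]\quad\text{if }\chi>0,\qquad e(r):=r^K\quad\text{if }\chi=0 .
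$$

\begin{Proposition}\label{prop:scale}
Let $R\geq1$. Let $\Phi$ be of the form \eqref{eq:Phi} with arbitrary measurable kernels bounded by $R$, and with $\ell=1$ only in the linear case. Let $a:=\Lambda\nabla\Phi(0)$. There are $r_1,C>0$, depending only on $(p,d,N,n,K,R)$, with the following property. For each $r\le r_1$ there are a polynomial $P_r$ of degree less than $K$ and processes $\bar T(s)\in V$, $0<s\le r$, such that $|\bar T_t(s)|\le2(|a_t|+\sqrt r)^{q-1}$ and
\begin{equation}\label{eq:scale}
\sup_{T\in V,\ \|T\|_\infty\le R}J_s(T)-Ce(r)\ \le\ P_r(s)\ \le\ J_s(\bar T(s))+Ce(r).
\end{equation}
The statement also holds in every setting with $\chi$ replaced by $1$.
\end{Proposition}

\begin{proof}
By H\"older's inequality, for $\|Z\|_\infty\le1$ and $1/m=\sum_l1/m_l\le1$,
\begin{equation}\label{eq:holder}
\|D^i\nabla\Phi(Z)[Y_1,\dots,Y_i]\|_m\le C\prod_{l}\|Y_l\|_{m_l}.
\end{equation}
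The same bound holds for $|D^i\Phi_k(T)[Y_1,\dots,Y_i]|$ when $\|T\|_\infty\le C$. Also, $\|a\|_\infty\le C$ by Lemma \ref{lem:Lambda}.

\medskip\noindent\underline{1. The general case, $\chi=1$.} Let $\varepsilon:=r/c_0$. The small constant $c_0\in(0,1)$ is chosen first, and $r_1$ is then taken small. In particular $\varepsilon\le\sqrt r\le1$. Put
$$
\rho_t:=|a_t|\vee\varepsilon,\qquad\gamma_t:=\rho_t^{q-2},\qquad\bar q:=q\wedge2,\qquad\Ic:=\sum_t\E\rho_t^{q-K}.
$$
Then $\Ic\ge c$, $\varepsilon^K\Ic\le Ce(r)$ and $\|\gamma\|_\infty\le C\varepsilon^{\bar q-2}$. Call $(t,\omega)$ \emph{degenerate} if $|a_t(\omega)|\le\varepsilon$. We have
\begin{equation}\label{eq:bad}
\varepsilon^q\sum_t\PP(|a_t|\le\varepsilon)\le\varepsilon^K\Ic\le Ce(r).
\end{equation}

\step{i} we solve a regularised first-order condition. For $|y-a_t|<\varepsilon/2$, let $\psi_t(y):=|y|^q/q$ at non-degenerate points. At degenerate points, let
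$$
\psi_t(y):=\tfrac1q|a_t|^q+w_q(a_t)\cdot(y-a_t)+\tfrac12\varepsilon^{q-2}|y-a_t|^2 .
$$
In both cases $D\psi_t(a_t)=w_q(a_t)$, $c\gamma_t\le D^2\psi_t\le C\gamma_t$, and $|D^i\psi_t|\le C_i\rho_t^{q-i}$ for all $i\ge0$. We look for an adapted $\eta=\eta(s)$ with $\|\eta-a\|_\infty<\varepsilon/2$ and
\begin{equation}\label{eq:foc}
\bar T:=D\psi(\eta)\in V,\qquad\eta\in(\nabla\Phi(Z))^\ad+\Hc,\qquad\text{where }Z:=s\bar T .
\end{equation}
By \eqref{eq:Lambda}, $\eta(0)=a$ is a solution at $s=0$.

Let $\Gamma:=D^2\psi(\eta)$, let $\Pi$ be the operator of Lemma \ref{lem:proj}, and let $\mathsf DY:=(D\nabla\Phi(Z)Y)^\ad$. By \eqref{eq:holder}, for $1\le m\le\infty$,
$$
\|\mathsf D\Gamma Y\|_{\LL^m(\gamma)}\le C\|\gamma\|_\infty^{1/m}\|\gamma Y\|_m\le C\|\gamma\|_\infty\|Y\|_{\LL^m(\gamma)}.
$$
For $|s|\le 2r$ we have $|s|\,\|\gamma\|_\infty\le Cc_0$. Hence, for small $c_0$,
\begin{equation}\label{eq:contr}
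s\Pi\mathsf D\Gamma\ \text{ has norm at most $1/2$ on every $\LL^m(\gamma)$.}
\end{equation}
Consider the differential equation $\eta'=({\rm Id}-s\Pi\mathsf D\Gamma)^{-1}\Pi\mathsf D\bar T$, $\eta(0)=a$, in the space of bounded adapted processes. Its right-hand side is smooth in $(s,\eta)$ on $\{|s|<2r,\ \|\eta-a\|_\infty<\varepsilon/2\}$, and is bounded by a constant independent of $c_0$. For small $c_0$ the solution therefore exists on $[0,r]$. It satisfies $\eta'=\Pi\mathsf DZ'$, that is, $\bar T'\in V$ and $\eta'-\mathsf DZ'\in\Hc$. Integrating in $s$ gives \eqref{eq:foc}. The announced bound on $\bar T$ follows from the formula for $D\psi$.

\step{ii} we introduce two scales of bounds. For $u>0$, consider processes $Y$ with $\|Y\|_\infty\le C\varepsilon^{-u}$. Among them, write
$$
Y\in\Ac_u\ \text{ if }\ \sum_t\E|Y_t|^{(K-\bar q)/u}\le C\Ic,\qquad Y\in\Bc_u\ \text{ if }\ \sum_t\E\big[\gamma_t|Y_t|^{(K-2)/u}\big]\le C\Ic .
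$$
For $u=0$, both notations mean $\|Y\|_\infty\le C$. The following rules hold.
\begin{enumerate}[label=(\alph*)]
\item In each scale, indices add under date-by-date products, and the classes increase with $u$. Moreover $1/\rho\in\Bc_1$.
\item $\Ac_u\subset\Bc_u$.
\item If $Y\in\Bc_u$ and $u\le K-2$, then $\gamma Y\in\Ac_{u+2-\bar q}$.
\item If $Y\in\Ac_u$ and $0\le v\le u$, then $\varepsilon^vY\in\Ac_{u-v}$.
\end{enumerate}
Rule (a) follows from Young's inequality and from $1+\gamma\le C\rho^{q-K}=C\gamma\rho^{2-K}$. If $q\ge2$, rules (b) and (c) hold because $\gamma\le C$ and, for (c), $(K-2)/u\ge1$. Let $q<2$. Then (b) follows from
$$
\gamma|Y|^{(K-2)/u}\le\rho^{q-K}+|Y|^{(K-q)/u}.
$$
For (c), put $z:=|Y|^{1/u}\vee\rho^{-1}$, or $z:=\rho^{-1}$ if $u=0$, and $m:=(K-q)/(u+2-q)\ge1$. Since $\gamma\le z^{2-q}$,
$$
|\gamma Y|^m\le C\gamma z^{(2-q)(m-1)+um}=C\gamma z^{K-2},
$$
whose integral is at most $C\Ic$. Finally, (d) follows from $\varepsilon^v|Y|\le C|Y|^{1-v/u}$.

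\step{iii} we prove by induction that, uniformly in $s\in[0,r]$, the derivatives in $s$ satisfy
\begin{equation}\label{eq:ind}
\eta^{(j)}\in\Bc_{j-1},\qquad\bar T^{(j)}\in\Ac_{j+1-\bar q},\qquad Z^{(j)}\in\Ac_{j-1},\qquad1\le j\le K-1.
\end{equation}
Assume this for all orders below $j$. Fa\`a di Bruno's formula gives $\bar T^{(j)}=\Gamma y$ with $y:=\eta^{(j)}+Y$. Here $Y$ is a linear combination of the terms
$$
\Gamma^{-1}D^{i+1}\psi(\eta)[\eta^{(j_1)},\dots,\eta^{(j_i)}],\qquad i\ge2,\quad j_l\ge1,\quad\textstyle\sum_lj_l=j .
$$
As $|\Gamma^{-1}D^{i+1}\psi|\le C\rho^{1-i}$, rule (a) gives $Y\in\Bc_{j-1}$.

Since $Z^{(j)}=j\bar T^{(j-1)}+s\bar T^{(j)}$, the $j$-th derivative of $(\nabla\Phi(Z))^\ad$ is $s\mathsf D\Gamma y+\tilde Y$. Here $\tilde Y$ is a linear combination of $\mathsf D\bar T^{(j-1)}$ and of the terms $(D^i\nabla\Phi(Z)[Z^{(j_1)},\dots,Z^{(j_i)}])^\ad$, with indices as above. We have $\bar T^{(j-1)}\in\Ac_{j-1}$, because $\bar T$ is bounded and $\bar q>1$. So \eqref{eq:holder} and (b) give $\tilde Y\in\Ac_{j-1}\subset\Bc_{j-1}$.

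Differentiating \eqref{eq:foc} $j$ times now yields
\begin{equation}\label{eq:rec}
y=\Pi(Y+\tilde Y)+s\Pi\mathsf D\Gamma y .
\end{equation}
By Lemma \ref{lem:proj} and \eqref{eq:contr}, with $m=\infty$ and $m=(K-2)/(j-1)$, we obtain $y\in\Bc_{j-1}$. Hence $\eta^{(j)}\in\Bc_{j-1}$, and $\bar T^{(j)}\in\Ac_{j+1-\bar q}$ by (c). As $s\le\varepsilon^{2-\bar q}$, rule (d) gives $s\bar T^{(j)}\in\Ac_{j-1}$, and so $Z^{(j)}\in\Ac_{j-1}$. This proves \eqref{eq:ind}.

\step{iv} we construct $P_r$. Let
$$
h(s):=\sum_ks^{k-1}\Phi_k(\bar T)-\langle\eta,\bar T\rangle+\sum_t\E\psi_t(\eta_t).
$$
By \eqref{eq:foc}, the terms containing $\eta'$ and $\bar T'$ cancel in $h'$. Thus
\begin{equation}\label{eq:env}
h'(s)=\sum_{k\ge2}(k-1)s^{k-2}\Phi_k(\bar T(s)).
\end{equation}
So $h^{(K)}$ is a combination, with bounded coefficients, of terms $D^i\Phi_k(\bar T)[\bar T^{(j_1)},\dots,\bar T^{(j_i)}]$ with $j_l\ge1$ and $\sum_lj_l\le K-1$. For such indices, $\sum_l(j_l+1-\bar q)\le K-\bar q$. By \eqref{eq:ind}, H\"older's inequality and $\Ic\ge c$, we get $|h^{(K)}|\le C\Ic$. The Taylor polynomial $P_r$ of $h$ of degree $K-1$ at $0$ therefore satisfies $|h-P_r|\le Ce(r)$ on $[0,r]$.

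At non-degenerate points, $\eta_t\cdot\bar T_t-\psi_t(\eta_t)=|\bar T_t|^p/p$. At degenerate points both sides are $O(\varepsilon^q)$. By \eqref{eq:bad}, we conclude that $|J_s(\bar T)-P_r(s)|\le Ce(r)$.

\step{v} we show that $\bar T$ is nearly optimal. The convexity of the cost takes the place of any concavity of $g$. Let $T\in V$ with $\|T\|_\infty\le R$, and let $\Delta:=T-\bar T$, so that $\|\Delta\|_\infty\le C$. By \eqref{eq:foc} and \eqref{eq:holder},
$$
s^{-1}\big(\Phi(sT)-\Phi(s\bar T)\big)\le\langle\eta,\Delta\rangle+Cs\|\Delta\|_2^2.
$$
We combine this with the elementary inequality $|y+z|^p\ge|y|^p+p\,w_p(y)\cdot z+c(|y|+|z|)^{p-2}|z|^2$:
$$
J_s(T)-J_s(\bar T)\le\sum_t\E\Big[(\eta_t-w_p(\bar T_t))\cdot\Delta_t+Cs|\Delta_t|^2-c(|\bar T_t|+|\Delta_t|)^{p-2}|\Delta_t|^2\Big].
$$
At a non-degenerate point, $\eta_t=w_p(\bar T_t)$ and $|\bar T_t|\ge(\varepsilon/2)^{q-1}$. Hence $(|\bar T_t|+|\Delta_t|)^{p-2}\ge c\varepsilon^{2-\bar q}$. As $s\le\varepsilon$ and $2-\bar q<1$, the integrand is non-positive for small $r_1$.

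At a degenerate point, the first two terms are at most $C\varepsilon|\Delta_t|$, and $|\bar T_t|\le2\varepsilon^{q-1}$. If $|\Delta_t|\le\varepsilon^{q-1}$, the integrand is at most $C\varepsilon^q$. Otherwise it is at most $C\varepsilon|\Delta_t|-c|\Delta_t|^p\le C\varepsilon^q$. Now \eqref{eq:bad} gives \eqref{eq:scale}.

\medskip\noindent\underline{2. The case $p=2$, or $q\in2\N$ without the martingale constraint.} Here $\Lambda$ is linear and $w_q\circ\Lambda$ is a continuous polynomial map on $\LL^\infty$. For small $s$, the map $T\mapsto w_q(\Lambda\nabla\Phi(sT))$ is a contraction on the unit ball around $w_q(a)$. Its fixed point $\bar T(s)$ is smooth on some $[0,r_1]$, with derivatives bounded by constants. The function $h(s):=J_s(\bar T(s))$ satisfies \eqref{eq:env}, so $|h^{(K)}|\le C$. Step (v) applies with $\eta=w_p(\bar T)$ everywhere. Since $p\le2$, its integrand is non-positive for small $s$. This proves \eqref{eq:scale} with $e(r)=r^K$.

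\medskip\noindent\underline{3. The case $N=1$ with $g$ linear.} Here $J_s(T)=\E[j_s(T)]$, where
$$
j_s(y):=a\cdot y+\sum_{k\ge2}s^{k-1}\varphi_k(y)-|y|^p/p
$$
and $\varphi_k$ is a random $k$-homogeneous polynomial with bounded coefficients. We maximise pointwise. A maximiser over $|y|\le R$ satisfies $|y|^p/p\le|a||y|+Cs|y|^2$. Thus $|y|\le C|a|^{q-1}$ if $p\le2$, and $|y|\le C(|a|^{q-1}+s^{1/(p-2)})$ if $p>2$.

Let $\Omega_r:=\{a\ne0,\ r|a|^{q-2}\le c_0\}$ with $c_0\le1$. On this event $|y|\le C_1|a|^{q-1}$ for some $C_1\ge2$. Substituting $y=|a|^{q-1}u$, the maximum of $j_s$ over this ball is $|a|^q\Psi(s|a|^{q-2})$, where
$$
\Psi(\sigma):=\max_{|u|\le C_1}\Big\{\frac a{|a|}\cdot u-\frac{|u|^p}p+\sum_{k\ge2}\sigma^{k-1}|a|^{k-2}\varphi_k(u)\Big\}.
$$
At $\sigma=0$ the maximiser $u=a/|a|$ is unique and non-degenerate, and the parameters range over a compact set. By the implicit function theorem, for small $c_0$ and $\sigma\in[0,c_0]$, the maximiser is unique and smooth, with $|u|\le2$ and $|\Psi^{(K)}|\le C$. On $\Omega_r$ we take $\bar T:=|a|^{q-1}u$. The Taylor remainder in $s$ is then at most $Cr^K|a|^{q+K(q-2)}$.

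Off $\Omega_r$ we take $\bar T:=0$ and the zero polynomial. There the maximum of $j_s$ over $|y|\le R$ is $0$ if $p\le2$, and is at most $Cr^{p/(p-2)}=Cr^{q/\chi}$ if $p>2$. Taking expectations gives \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

We need two more lemmas. The first is the classical comparison of scales \cite{Cam}.

\begin{Lemma}\label{lem:camp}
Suppose that $|f-Q_j|\le\omega_j$ on $(0,2^{-j}]$ for all large $j$, where the $Q_j$ are polynomials of degree at most $K$.
\begin{enumerate}
\item If $\sum_j2^{jn}\omega_j<\infty$, the coefficients of $Q_j$ of order $k\le n$ converge to limits $f_k$, and $f(s)=\sum_{k\le n}f_ks^k+o(s^n)$.
\item If $\omega_j=O(2^{-j\theta})$ for a non-integer $\theta>0$, then $f(s)$ is a polynomial plus $O(s^\theta)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By scaling and the equivalence of norms on polynomials, the $k$-th coefficients of $Q_j$ and $Q_{j+1}$ differ by at most $C2^{jk}(\omega_j+\omega_{j+1})$. Let $l:=n$ in (i) and $l:=\lfloor\theta\rfloor$ in (ii). The coefficients of order $k\le l$ converge. For $2^{-j-1}<s\le2^{-j}$, summing the differences gives
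$$
\Big|f(s)-\sum_{k\le l}f_ks^k\Big|\le C\sum_{i\ge j}2^{(i-j)l}\omega_i+C\sum_{i<j}2^{(i-j)(l+1)}\omega_i+C2^{-j(l+1)}.
$$
This is $o(2^{-jn})$ in (i) and $O(2^{-j\theta})$ in (ii).
\end{proof}

Since $g$ need not be concave, there may be a duality gap between $G$ and $H$. The second lemma shows that it is no larger than the error already made.

\begin{Lemma}\label{lem:leg}
Let $P$ be a polynomial with $P(0)=\|a\|_q^q/q>0$, and let $v_0:=\|a\|_q^{1-q}$. Define
\begin{align*}
\bar G(r)&:=r\min_{v_0/2\le v\le2v_0}\big\{vP(rv)+v^{1-p}/p\big\},\\
\varpi(r)&:=r^{n+1}+\sup_{0<s\le4v_0r}\Big(|H(s)-sP(s)|+\sup_{T\in\Kc}|F(sT)-\Phi(sT)|\Big).
\end{align*}
Then $\bar G$ is smooth near $0$ and $G(r)=g(\mu)+\bar G(r)+O(\varpi(r))$. Moreover $G(r)=g(\mu)+F(rT_r)+O(\varpi(r))$ for some $T_r\in V$ with $\|T_r\|_p=1$ and $\|T_r\|_M\le C$.
\end{Lemma}

\begin{proof}
Write $\varpi=\varpi(r)$, and note that $\varpi=o(r)$. At $r=0$ the expression in braces has the unique non-degenerate minimiser $v_0$. So the minimiser $v(r)$ and $\bar G$ are smooth near $0$. Let $s:=rv(r)$. By Lemma \ref{lem:red},
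$$
G(r)-g(\mu)\le H(s)+r^ps^{1-p}/p\le\bar G(r)+\varpi .
$$
For the lower bound, choose $T\in\Kc$ with $F(sT)-s\|T\|_p^p/p\ge H(s)-\varpi$, and let $\tilde r:=s\|T\|_p$. Let $\tilde s:=(1+\tau)s$ with $|\tau|\le1/2$. Testing $H(\tilde s)$ with $sT$, and using that $v(r)$ is a critical point, we get respectively
\begin{align*}
H(\tilde s)&\ge H(s)+\tilde r^p(s^{1-p}-\tilde s^{1-p})/p-\varpi,\\
H(\tilde s)&\le H(s)+r^p(s^{1-p}-\tilde s^{1-p})/p+Cr\tau^2+2\varpi .
\end{align*}
The choices $\tau=\pm\sqrt{\varpi/r}$ give $|\tilde r/r-1|\le C\sqrt{\varpi/r}$.

On $[1/2,2]$, the function $\varphi(u):=\Phi(usT)-u^ps\|T\|^p_p/p$ satisfies $\varphi\le H(s)+\varpi\le\varphi(1)+3\varpi$ and $|\varphi''|\le Cr$. Hence $|\varphi'(1)|\le C\sqrt{r\varpi}$, and $\varphi(r/\tilde r)\ge\varphi(1)-C\varpi$. With $T_r:=T/\|T\|_p$, this gives
$$
F(rT_r)\ge H(s)+r^ps^{1-p}/p-C\varpi\ge\bar G(r)-C\varpi .
$$
Finally $\|T\|_p=\tilde r/s\ge c$, so $T_r$ is bounded in $\LL^M$.
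\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:Hn}, Lemma \ref{lem:taylor} and Lemma \ref{lem:leg}, it suffices to show that $f(s):=s\sup_\Kc J_s$ is a polynomial plus $o(s^n)$ in (i), and a polynomial plus $O(s^\theta)$ in (ii). We may assume that $\theta$ is not an integer.

\step{i} the bounded case. Take $R$ so large that it bounds the kernels and that $\Kc$ contains the processes $\bar T(s)$. Proposition \ref{prop:scale} gives $|f(s)-sP_r(s)|\le Cre(r)$ on $(0,r]$. If $\chi=0$, we conclude by Lemma \ref{lem:camp} with $K$ large. Let $\chi>0$. For $0\le x\le C$, splitting the following sum at $r=x^\chi$ gives
$$
\sum_{r=2^{-j}\le1}r^{K+1-n}(x\vee r^{1/\chi})^{q-K\chi}\le C+C\int_{x\wedge1}^1u^{q-(n-1)\chi-1}\,{\rm d}u .
$$
Taking $x=|a_t|$, we see that ${\rm S}_n$ implies the hypothesis of Lemma \ref{lem:camp}(i). Under \eqref{eq:small}, choose $K$ with $K\chi>q+\alpha$. A dyadic decomposition of $|a_t|$ then gives
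\begin{equation}\label{eq:er}
re(r)\le Cr^{\theta^*},
\end{equation}
and Lemma \ref{lem:camp}(ii) applies.

\step{ii} truncation in the unbounded case. The bound \eqref{eq:er} does not use the boundedness of $a$. So we can fix $K$ and $\theta'>\theta$ with $re(r)\le Cr^{\theta'}$. Let $L:=r^{-\delta}$. We choose $\delta>0$ small first, and $M$ large afterwards. Call a quantity \emph{negligible} if it is $O(r^\kappa)$, where $\kappa\to\infty$ as $M\to\infty$ for fixed $\delta$.

Let $\Phi^L$ be obtained by multiplying the kernels of $\Phi$ by $\prod_j\mathbf 1_{\{|X^j|\le L\}}$. Let $J^L_s$, $\xi^L$, $a^L$ and $e^L$ be the associated objects. On bounded subsets of $\LL^{m_0}$, H\"older's inequality shows that $J_s$ and $J_s^L$ are Lipschitz uniformly in $s\le1$ and $L$, and that they differ by at most $C\PP(|X|>L)^{1/m_0}$. This difference is negligible. For $T\in\Kc$, the process $T^L:=\mathsf Q(T\mathbf 1_{\{|T|\le L\}})\in V$ satisfies
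$$
\|T^L\|_\infty\le L,\qquad\|T-T^L\|_{m_0}\le CL^{1-M/m_0}.
$$
So $J_s(T)-J_s^L(T^L)$ is negligible, uniformly on $\Kc$.

Next, $\|\xi-\xi^L\|_q$ is negligible, and by \eqref{eq:Lambda} so is
$$
\langle w_q(a)-w_q(a^L),a-a^L\rangle=\langle w_q(a)-w_q(a^L),\xi-\xi^L\rangle .
$$
The integrand on the left is non-negative. If $\chi>0$, it is at least $cr^{q/\chi}$ on the event $\{|a_t|\ge r^{1/\chi},\ |a^L_t|\le|a_t|/2\}$, which therefore has negligible probability. Hence $e^L(r)\le Ce(r)$ up to a negligible term. This is trivially true if $\chi=0$.

\step{iii} rescaling. Let $\lambda:=L^{1+n\beta/(p-1)}\ge L$. The kernels of $\tilde\Phi:=\lambda^{1-p}\Phi^L$ are bounded by a constant, its projected gradient is $\lambda^{1-p}a^L$, and
$$
J^L_s(\lambda T)=\lambda^p\tilde J_{\lambda s}(T).
$$
Apply Proposition \ref{prop:scale} to $\tilde\Phi$ at the scale $\lambda r$. We obtain \eqref{eq:scale} for $J_s^L$ and $s\le r$, with the supremum over $\|T\|_\infty\le\lambda$ and with error at most $C\lambda^{p(K+1)}e^L(r)$. The corresponding processes satisfy
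$$
|\bar T_t|\le2\big(|a^L_t|+\lambda^{p-1}\sqrt{\lambda r}\big)^{q-1}.
$$
Choose $\delta$ so small that $\lambda^{p-1}\sqrt{\lambda r}\to0$ and $\lambda^{p(K+1)}\le r^{\theta-\theta'}$. By Lemma \ref{lem:Lambda}, $a^L$ is bounded in $\LL^{M(q-1)}$ uniformly in $L$. So $\bar T\in\Kc$ if the radius of $\Kc$ is large enough. With Step (ii) and $M$ large, it follows that $f$ is within $Cr^\theta$ of a polynomial of degree at most $K$ on each $(0,r]$. Lemma \ref{lem:camp}(ii) concludes.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coef}}

(i) This is a standard perturbation argument; compare \cite{BS}. Assume ${\rm I}$ first. Since $\theta^*>2$ for $\alpha=0$, the previous proof gives $\varpi=o(r^2)$. So there are $T_r$ in the unit ball of $V$, bounded in $\LL^M$, with
\begin{equation}\label{eq:second}
F(rT^*)\le G(r)-g(\mu)\le F(rT_r)+o(r^2).
\end{equation}
Hence $\Phi_1(T_r)\to\|a\|_q$, and $T_r\to T^*$ in $\LL^p$ by uniform convexity. By interpolation the convergence holds in $\LL^{m_0}$, so $\Phi_2(T_r)\to\Phi_2(T^*)$. As $\Phi_1(T_r)\le\|a\|_q=\Phi_1(T^*)$, Lemma \ref{lem:taylor} and \eqref{eq:second} give the claim.

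Under the alternative growth condition, choose any $T_r$ in the unit ball of $V$ satisfying \eqref{eq:second}. The terms \eqref{eq:rem} are bounded by H\"older's inequality, so again $T_r\to T^*$ in $\LL^p$. Along any sequence $r\to0$, the variables $|T_r|^p$ are then uniformly integrable, and the terms \eqref{eq:rem} tend to $0$. Since $\Phi_2$ is continuous on $\LL^p$, we conclude as before.

(ii) Use Proposition \ref{prop:scale} with $\chi=1$ if $p\ne2$, and with $\chi=0$ if $p=2$. Then ${\rm S}_3$ holds. By Lemma \ref{lem:camp}(i), $H(s)=s(h_0+h_1s+h_2s^2)+o(s^3)$, where $h_k$ is the limit of $h^{(k)}(0)/k!$ along dyadic scales. Let $T_0:=w_q(a)$ and $b_0:=(\nabla\Phi_2(T_0))^\ad$. By \eqref{eq:rec}, $\bar T'(0)=\Gamma\Pi b_0$; for $p=2$ this holds with $\Gamma={\rm Id}$. So \eqref{eq:env} gives $h'(0)=\Phi_2(T_0)$ and
$$
h''(0)-2\Phi_3(T_0)=\langle b_0,\Gamma\Pi b_0\rangle=\min_{\zeta\in\Hc\cap\LL^\infty}\langle b_0+\zeta,\Gamma(b_0+\zeta)\rangle .
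$$
At $s=0$, $\Gamma\to Dw_q(a)$ in $\LL^1$ as $\varepsilon\to0$, by dominated convergence. The minimisers $b_0+\zeta=\Pi b_0$ are uniformly bounded by Lemma \ref{lem:proj}. Hence the minimum converges to the same infimum with $Dw_q(a)$ in place of $\Gamma$. Expanding $\bar G$ in Lemma \ref{lem:leg} gives
$$
c_2=h_1v_0^2,\qquad c_3=h_2v_0^3-\frac{2h_1^2v_0^{p+3}}{p-1}.
$$
Substituting $T^*=v_0T_0$ and $v_0=c_1^{1-q}$ yields the formula. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Say that a function \emph{has order $\theta$} if it is a polynomial plus $o(x^\theta)$ as $x\downarrow0$. Example \ref{ex:M} reduces to Example \ref{ex:W}, so we leave it aside.

\step{i} if $G$ has order $\theta>1$, so does $H$. Indeed, by Lemma \ref{lem:red} and since $G(r)-g(\mu)\le Cr$, there is a large constant $C_1$ such that, for small $s$,
$$
H(s)=s\sup_{0\le v\le C_1}\Big\{\frac{G(sv)-g(\mu)}s-\frac{v^p}p\Big\}.
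$$
Replacing $G$ by its polynomial changes this by $o(s^\theta)$. The result is smooth in $s$, because $c_1v-v^p/p$ has a unique non-degenerate maximum.

\step{ii} we compute $H$. By Lemma \ref{lem:loc}, only perturbations with $\|Z\|_\infty\le Rs\le1$ matter. In Example \ref{ex:W} they give
$$
F(Z)=\tfrac12\big(y+\E[(A+y)Z\,|\,X\ne0]\big),\qquad y:=\E[Z\,|\,X=0].
$$
In Example \ref{ex:ad} they give $F(Z)=\E[Z_1+(A+Z_1)Z_2]$, with $Z_1$ independent of $A$. In Example \ref{ex:Meven} the first formula holds with $Z$ replaced by $Z_2$, and $A$ by $2A$ or $0$. In the three cases, maximising first over the part of $Z$ that multiplies $A$ shows that $H(s)/s$ is a constant multiple of
$$
\bar h(s):=\max_{|u|\le R}\big\{u-\kappa|u|^p/p+k(su)\big\}.
$$
In Examples \ref{ex:W} and \ref{ex:ad}, $\kappa=1$ and $k(y)=\E|A+y|^q/q$. In Example \ref{ex:Meven}, $\kappa=2$ and $k(y)=\E[A^q\Psi(y/A)]$, where
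\begin{equation}\label{eq:PsiM}
q\Psi(\sigma):=\min_{x\in\R}\big\{x^q+\tfrac12(2+\sigma-x)^q+\tfrac12(\sigma-x)^q\big\}.
\end{equation}

\step{iii} if $\bar h$ has order $\theta-1$, so does $k$, provided that $A\ge0$ or $q\ge2$. In these cases $k''(y)\le C(1+y^{q-2})$ for small $y>0$. Let $u_0:=\kappa^{1-q}$ and $I:=[u_0/2,2u_0]$. As $s\to0$ the maximisers tend to $u_0$, and the maximised function is strictly concave on $I$. So the maximiser $u(s)$ is unique and continuous, and $su(s)$ covers a right neighbourhood of $0$. Consequently, for small $y>0$,
$$
k(y)=\min_{u\in I}\big\{\bar h(y/u)-u+\kappa u^p/p\big\}.
$$
We replace $\bar h$ by its polynomial and conclude as in Step (i).

\step{iv} proof of assertion (ii). Sufficiency is Theorem \ref{thm:main}, and ${\rm S}_n$ is automatic if $l:=n-1<q$. Let $l>q$ and assume \eqref{eq:exp}. Then $k$ has order $l$. Write $\Delta^l_\tau$ for the $l$-th forward difference with step $\tau$. As $q\notin\N$, $k^{(l)}(y)$ is a non-zero multiple of $\E(A+y)^{q-l}$. Hence
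$$
cy^l\,\E\big(A+(l+1)y\big)^{q-l}\le|\Delta_y^lk(y)|=O(y^l).
$$
By monotone convergence $\E A^{q-l}<\infty$, which is ${\rm S}_n$.

\step{v} proof of assertion (i). Take $|A_j|=\lambda^{-j}$ and $\pi_j=c_\lambda\lambda^{-j\alpha}$, where $\lambda$ is large and $c_\lambda$ normalises. Then \eqref{eq:small} holds. In the first three settings $k(y)=\E[|A|^q\Psi(y/|A|)]$, with the following choices.
\begin{itemize}
\item If $q\notin\N$, take $A>0$, so that $\Psi(\sigma)=(1+\sigma)^q/q$.
\item If $q$ is odd, take $A<0$, so that $\Psi(\sigma)=|1-\sigma|^q/q$.
\item In the martingale case with $q\in\{4,6,\dots\}$, use Example \ref{ex:Meven} and \eqref{eq:PsiM}.
\end{itemize}
Each $\Psi$ is continuous, smooth near $0$, and $O((1+|\sigma|)^q)$. None is a polynomial on $(0,\infty)$. In the last case this holds because $\Psi$ is real-analytic on $\R$ by the implicit function theorem, while
$$
q\Psi(\tau-1)=1+\tau^q-\tfrac p2\tau^{2q-2}+o(\tau^{2q-2})\quad\text{as }\tau\to0,\qquad\text{and }2q-2>q .
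$$
Fix an integer $l>q+\alpha$. As $\Psi$ is not a polynomial, there are $\sigma,\tau>0$ with $\Delta^l_\tau\Psi(\sigma)\ne0$. For $y=\lambda^{-j}$,
\begin{align*}
\Delta^l_{\tau y}k(\sigma y)&=c_\lambda\sum_{i\ge1}\lambda^{-i(q+\alpha)}\Delta^l_{\tau\lambda^{i-j}}\Psi(\sigma\lambda^{i-j})\\
&=c_\lambda y^{q+\alpha}\Big(\Delta_\tau^l\Psi(\sigma)+O(\lambda^{q+\alpha-l}+\lambda^{-\alpha})\Big),
\end{align*}
uniformly in $j$. Here the terms $i<j$ are bounded using the smoothness of $\Psi$ near $0$, and the terms $i>j$ using its growth. For large $\lambda$ this is not $o(y^{q+\alpha})$, so $k$ does not have order $q+\alpha$. By Steps (i)--(iii), $G$ does not have order $\theta^*=1+q+\alpha$.

In Example \ref{ex:lin}, $\chi=2-q$, and pointwise maximisation gives
$$
H(s)/s=\E\big[A^q\Psi(s/A^\chi)\big],\qquad\Psi(\sigma):=\max_{u\in\R^2}\big\{u_1+\sigma u_2^2/2-|u|^p/p\big\}.
$$
For $\sigma\le1$ the expression in braces is at most $(u_1-u_1^2/2)+(|u|^2/2-|u|^p/p)\le1/q$, with equality at $u=(1,0)$. So $\Psi$ is constant on $[0,1]$. It grows like $\sigma^{q/\chi}$ at infinity, and is therefore not a polynomial. The argument above, with $(|A|,q,\alpha)$ replaced by $(A^\chi,q/\chi,\alpha/\chi)$, shows that $H(s)/s$ does not have order $(q+\alpha)/\chi$. Step (i) concludes. \qed

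\end{document}
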